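# A multi-point inertial method with geometric residual decay for split variational inclusions in finite dimensional strictly convex spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the split variational inclusion problem for $m$-accretive operators on finite dimensional strictly convex Banach spaces. We construct a multi-point inertial method which, for every solvable problem, converges to the solution nearest to the starting point. It reaches residual $\varepsilon$ after $O(\log(1/\varepsilon))$ evaluations of resolvents, whose parameters may be arbitrarily large. No smoothness, error bound, strong accretivity or summability condition is assumed. Strict convexity is the exact condition for this rate: if either space lacks it, every deterministic method needs at least of order $1/\varepsilon$ evaluations in the worst case. If the moduli of convexity and smoothness are of fixed power type and the single-valued operators are Lipschitz, forward-backward steps suffice, and their number is polynomial in the dimension and in $\log(1/\varepsilon)$. All bounds count operator evaluations, not arithmetic operations.

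*Keywords:* Split variational inclusion, accretive operator, inertial extrapolation, strict convexity, rate of convergence, illumination number.

*2020 MSC:* 47H06, 47H09, 47J25, 65Y20, 90C25.

## 1. Introduction

Let $X$ be a real Banach space. An operator $M:X\to2^X$ is *accretive* if $\|x-y\|\le\|x-y+t(u-v)\|$ whenever $t>0$, $u\in Mx$ and $v\in My$. It is *$m$-accretive* if, moreover, $I+\lambda M$ is onto for one, and hence every, $\lambda>0$. In that case the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$ is nonexpansive, and its fixed points are the zeros of $M$. If $U:X\to X$ is nonexpansive, then $I-U$ is $m$-accretive.

### 1.1. Zeros of a sum of accretive operators

Splitting methods look for a zero of $T+S$ while treating $T$ and $S$ separately. López, Martín-Márquez, Wang and Xu [15] developed the forward-backward method, which iterates $J^T_\lambda(I-\lambda S)$, for accretive operators.

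In finite dimensions, cutting methods can need far fewer evaluations than iteration. A number of evaluations logarithmic in the accuracy and in the contraction gap suffices for Euclidean contractions [23], for $\ell_\infty$-contractions [6] and for $\ell_p$-contractions [12]. Polynomial time algorithms for $\ell_p$ have recently appeared [8, 24]. These results concern a single mapping.

### 1.2. Split variational inclusion

Let $X_1,X_2$ be nonzero Banach spaces, let $A:X_1\to X_2$ be bounded and linear, and let $M_i=T_i+S_i$ be $m$-accretive on $X_i$. The split variational inclusion problem asks for a point of

$$\Gamma=\{x\in X_1:\ 0\in M_1x,\ \ 0\in M_2Ax\}.\tag{1.1}$$

We measure accuracy by the residual

$$\operatorname{res}(x)=\|x-J_1^{M_1}x\|+\|Ax-J_1^{M_2}Ax\|,$$

which is continuous and vanishes exactly on $\Gamma$.

In Hilbert spaces the problem is due to Moudafi [16]; see [5, 9] for further convergence theorems. Banach space results such as Nakajo's [17] treat relatively nonexpansive and demimetric mappings, for which each evaluation yields a half-space containing the solutions. For an accretive operator, the region that an evaluation yields is in general not convex.

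### 1.3. Inertial methods

Inertial methods evaluate the operators at a point extrapolated from earlier iterates [1, 22]. Oyewole, Izuchukwu, Okeke and Mewomo applied this device to (1.1). Write $Q_\lambda=J^{T_1}_\lambda(I-\lambda S_1)$ and $P_\lambda=J^{T_2}_\lambda(I-\lambda S_2)$, and let $j_i$ be the duality mapping of $X_i$.

**Theorem 1.1** ([21, Theorem 3.2]). *Let $X_1$ be uniformly convex and 2-uniformly smooth, with Opial's property and with smoothness constant $k$ satisfying $2k^2<1$. Let the norm of $X_2$ be Fréchet differentiable, let $S_1,S_2$ be inverse strongly accretive, and let $\Gamma\ne\emptyset$. Define*

$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=u_n+\beta j_1^{-1}A^*j_2(P_{\lambda_n}-I)Au_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)Q_{\lambda_n}y_n.\end{cases}\tag{1.2}$$

*Suppose that $0\le\theta_n\le\theta<1$, $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$, $\liminf\alpha_n(1-\alpha_n)>0$ and $0<\beta<(1-2k^2)/\|A\|^2$, and that the $\lambda_n$ are sufficiently small and bounded away from zero. Then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

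Here $k$ is the constant in $\|x+y\|^2\le\|x\|^2+2\langle y,j_1x\rangle+2k^2\|y\|^2$. Taking $x=0$ gives $2k^2\ge1$, so no nonzero space satisfies the hypothesis. Chidume [7] objected to the same restriction in an earlier paper. It cannot simply be deleted: Example 4.2 shows that (1.2) can diverge for every $\beta>0$ when $X_1=\mathbb R$ and $X_2=\ell_4^2$. A different method is therefore needed even in finite dimensions.

We give such a method, with extrapolation from several stored points, and prove the following for finite dimensional spaces.

1. If both spaces are strictly convex, the method converges to the nearest solution and reaches residual $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations of the resolvents of $M_1,M_2$ (Theorem 3.7). The assumptions of smoothness, inverse strong accretivity and summability are removed, and $\|A\|$ need not be known.
2. For moduli of power type and Lipschitz $S_i$, it suffices to take $O(\log^3(1/\varepsilon))$ forward-backward steps, with a constant polynomial in the dimension (Theorem 3.8).
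3. Strict convexity is necessary for any deterministic worst-case bound $o(1/\varepsilon)$. The illumination number of the unit ball, which enters our upper bound, also gives a lower bound (Theorem 3.9 and Corollary 3.10).

To our knowledge these results are new. They do not follow from the fixed point results of Section 1.1: in $\ell_\infty^2$, for instance, one mapping needs only logarithmically many evaluations, whereas (1.1) needs of order $1/\varepsilon$.

In infinite dimensions we treat only problems with a solution in a given 1-complemented finite dimensional subspace (Theorem 4.1). Example 4.4 shows that a uniform rate requires some restriction there. The exponents of the dimension in our bounds are large, and we make no claim of practical efficiency.

## 2. Preliminaries

We write $B$ for the closed unit ball. Constants hidden in $O(\cdot)$ in the lemmas and proofs are absolute. Computations that involve only $A$ and the norms are assumed exact and are not counted. The moduli of convexity and smoothness of $X$ are

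$$\delta_X(t)=\inf\Big\{1-\tfrac12\|x+y\|:x,y\in B,\ \|x-y\|\ge t\Big\},$$
$$\rho_X(t)=\sup\Big\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|=1,\ \|y\|\le t\Big\}.$$

If $X$ is finite dimensional and strictly convex, then $\delta_X(t)>0$ for $0<t\le2$, by compactness. We say that $X$ is *of class $\kappa$*, where $\kappa\ge2$, if

$$\delta_X(t)\ge(t/\kappa)^\kappa\quad\text{and}\quad\rho_X(t)\le\kappa t^{1+1/\kappa}\qquad(0<t\le1).$$

For $1<p<\infty$, all subspaces of $L^p$ and of the Schatten $p$-class are of class $\kappa$, with $\kappa$ depending only on $p$; see [2].

A vector $h$ *illuminates* a unit vector $w$ if $\|w-th\|<1$ for some $t>0$. The *illumination number* $\operatorname{ill}(X)$ is the least number of vectors that illuminate the whole unit sphere [3]. It is finite if $\dim X<\infty$. For $0<\gamma\le1$, we call a finite set $E\subset B$ *$\gamma$-probing* if every unit vector $w$ satisfies $\|w-e\|\le1-\gamma$ for some $e\in E$.

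**Lemma 2.1.** *Let $\dim X\le d$.*

(i) *For some $\gamma>0$ there is a $\gamma$-probing set with $\operatorname{ill}(X)$ elements. If $X$ is smooth, then $\operatorname{ill}(X)\le d+1$.*

(ii) *If $X$ is of class $\kappa$, there is a $\gamma$-probing set with at most $2d$ elements and $\gamma=(4\kappa d)^{-\kappa}/(2d)$.*

**Proof.** (i) Let the vectors $h_i$ illuminate the sphere. The relatively open sets $\{w:\min_i\|w-th_i\|<1\}$ increase as $t\downarrow0$ and cover the sphere. By compactness, $\{th_i\}$ is probing for small $t$. If $X$ is smooth, the vertices of a simplex with $0$ in its interior illuminate the sphere, because each norming functional is positive at one of them.

(ii) Let $(b_i)$ be an Auerbach basis and $t=(4\kappa d)^{-\kappa}$. The norming functional of a unit vector $w$ is at least $1/d$ at some $b\in\{\pm b_i\}$. Therefore

$$\|w-tb\|\le2+2\rho_X(t)-\|w+tb\|\le1-t/d+2\kappa t^{1+1/\kappa}=1-t/(2d).\qquad\square$$

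The next lemma is a quantitative form of a familiar property of approximate fixed points; compare Bruck [4].

**Lemma 2.2.** *Let $U:X\to X$ be nonexpansive, $0<\sigma\le1\le r$ and $0<\omega\le\frac\sigma5\delta_X(\frac\sigma{5r})$. If $\|a-b\|\le4r$, $\|Ua-a\|\le\omega$ and $\|Ub-b\|\le\omega$, then $\|Uc-c\|\le\sigma$ for every $c\in[a,b]$.*

**Proof.** Suppose that $\|Uc-c\|>\sigma$, and put $c'=(c+Uc)/2$. Both $c$ and $Uc$ lie within $s=\|c-a\|+\omega$ of $a$, so $\sigma/2<s\le5r$. Hence

$$\|c'-a\|\le s-s\,\delta_X\big(\tfrac\sigma{5r}\big)\le\|c-a\|-\tfrac32\omega.$$

Also $\|c'-b\|\le\|c-b\|+\omega$. Adding gives $\|a-b\|\le\|a-b\|-\omega/2$, a contradiction. $\square$

Convex minimization from inexact values goes back to Nemirovski and Yudin [19]. We prove the version we need. The idea of reading off a subgradient at a point with small second differences is used, with a random point, in [13].

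**Lemma 2.3.** *Let $H$ be a Euclidean space of dimension at most $D$, let $g:H\to\mathbb R$ be convex and 1-Lipschitz, and let $W$ be a given nonempty compact convex subset of the unit ball. Let $0<\beta\le1$, and suppose that $|\tilde g-g|\le\nu:=\beta^3/(10^5D)$ on the ball of radius $2$. Then $O(D^2\beta^{-4})$ evaluations of $\tilde g$ in that ball produce $x\in W$ with $g(x)\le\min_Wg+\beta$.*

**Proof.** Put $a=\beta/10$ and $s=\sqrt{a\nu}$, and fix an orthonormal basis $(e_i)$. Given $x\in W$, let $\phi(y)=\tilde g(y)-|y-x|^2/a$. Start at $y=x$, and move to a neighbour $y\pm se_i$ as long as this raises $\phi$ by more than $\nu$. Inductively, each visited point satisfies

$$0\le\phi(y)-\phi(x)\le|y-x|+2\nu-|y-x|^2/a\le a.$$

Thus $|y-x|\le2a$, and there are at most $a/\nu$ moves. At the final point,

$$g(y+se_i)+g(y-se_i)-2g(y)\le2\nu+2s^2/a+4\nu=8\nu.$$

Let $w\in\partial g(y)$ and $u_i=(\tilde g(y+se_i)-\tilde g(y))/s$. The coordinate $w_i$ lies between the backward and forward difference quotients of $g$, so $|u_i-w_i|\le10\nu/s$. Hence $|u-w|\le a$ and $|u|\le2$. If $x^*$ minimizes $g$ on $W$, then

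$$g(x^*)\ge g(y)+\langle w,x^*-y\rangle\ge g(x)+\langle u,x^*-x\rangle-6a.$$

The projection $x^+$ of $x-au$ onto $W$ therefore satisfies

$$|x^+-x^*|^2\le|x-x^*|^2-2a\big(g(x)-g(x^*)-8a\big).$$

Iterate $x\mapsto x^+$. One of the first $\lceil2/a^2\rceil$ points has $g(x)\le g(x^*)+9a$. The point among them with least $\tilde g$ has $g(x)\le g(x^*)+9a+2\nu\le g(x^*)+\beta$. The number of evaluations is $O(a^{-2}\cdot Da/\nu)=O(D^2\beta^{-4})$. $\square$

The last lemma is the elimination argument of [6, 12], combined with Greenberg's theorem on majority voting [10]. We include the proof for completeness.

**Lemma 2.4.** *Let $\dim X\le d$, and let $U:X\to X$ be a $(1-\alpha)$-contraction with fixed point $w\in rB$. For $0<\beta\le r$, a point with $\|x-Ux\|\le\beta$ can be found with $O(d^2\log\frac{2r}{\alpha\beta})$ evaluations of $U$.*

**Proof.** Let $Y\subset rB$ be finite and nonempty. Say that $x'$ *beats* $x$ if more than $\frac d{d+1}\#Y$ points of $Y$ are strictly closer to $x'$ than to $x$. We claim that some point is unbeaten.

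Suppose that each point of $3rB$ is beaten by a point of $3rB$. The points beaten by a given $x'$ form an open set. A partition of unity and Brouwer's theorem then give a point $x$ that is a convex combination of points beating it. By Carathéodory's theorem, $d+1$ of them suffice. Some $c\in Y$ is strictly closer to each of these than to $x$, contradicting the convexity of $\|\cdot-c\|$.

So some $x\in3rB$ is beaten by no point of $3rB$. Comparison with $0$ gives $\|x\|\le2r$. If a point $x'\in X$ were to beat $x$, so would every point of the segment $(x,x']$, which meets $3rB$. This proves the claim.

Now start with an $(\alpha\beta/4)$-net $Y$ of $rB$ having at most $(12r/(\alpha\beta))^d$ points, and fix $c^*\in Y$ within $\alpha\beta/4$ of $w$. Evaluate $U$ at an unbeaten point $x$. If $\|x-Ux\|>\beta$, delete all $c\in Y$ with $\|Ux-c\|\ge\|x-c\|$ and repeat. Each round deletes at least a fraction $1/(d+1)$ of $Y$. It keeps $c^*$, because $\|x-w\|>\beta/2$ and so

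$$\|Ux-c^*\|\le(1-\alpha)\|x-w\|+\tfrac{\alpha\beta}4<\|x-w\|-\tfrac{\alpha\beta}4\le\|x-c^*\|.$$

The bound follows. $\square$

## 3. Main results

In this section $X_1$ and $X_2$ are finite dimensional. Give $Z=X_1\times X_2$ the norm $\|(x,y)\|=\|x\|+\|y\|$, and put

$$d=\dim Z,\qquad D=d+1,\qquad r=100D^2,\qquad m=(15D)^7.$$

By John's theorem we may fix a Euclidean norm on $Z$ with $\|z\|\le|z|\le D\|z\|$.

We shall minimize a convex function over approximate zeros of $M_1\times M_2$. Optimization by membership tests [11, 13] needs a convex set and a ball inside it. Here the sets of approximate zeros need not be convex, and the zero set may have empty interior. We work instead with the following structure.

**Definition 3.1.** A *$\tau$-ladder of length $\Lambda$* consists of convex sets $K_0\subset\dots\subset K_\Lambda\subset Z$ and mappings $R_j:rB\to K_{j+1}$, $0\le j<\Lambda$, such that

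$$\|R_jy-c\|\le\|y-c\|+\tau\qquad(y\in rB,\ c\in K_j).\tag{3.1}$$

The method evaluates the $R_j$ but does not know the $K_j$. The definition gives

$$\operatorname{dist}(y,K_{j+1})\le\|R_jy-y\|\le2\operatorname{dist}(y,K_j)+\tau.\tag{3.2}$$

**Lemma 3.2.** *Let $X_1,X_2$ be strictly convex, let $M_1,M_2$ be $m$-accretive, and let $p=(p_1,p_2)\in B$ satisfy $0\in M_ip_i$. Given $0<\tau\le1$ and $\Lambda\in\mathbb N$, put*

$$\sigma=\frac\tau{4D},\qquad\omega=\frac\sigma5\min_i\delta_{X_i}\Big(\frac\sigma{5r}\Big),\qquad\lambda_j=\Big(\frac{4r}{\sigma\omega^d}\Big)^{\Lambda-j}.$$

*Let $R_j(y_1,y_2)=(J^{M_1}_{\lambda_j}y_1',J^{M_2}_{\lambda_j}y_2')$, where $y_i'$ is any point with $\|y_i'-y_i\|\le\sigma$. Then the $R_j$ are the mappings of a $\tau$-ladder with $p\in K_0$, and*

$$\|x-J_1^{M_1}x\|+\|y-J_1^{M_2}y\|\le\tau\qquad\text{for all }(x,y)\in K_\Lambda.\tag{3.3}$$

**Proof.** We work in one factor and omit its index. Let

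$$\Sigma_\eta=\{z:\ \|z-p\|\le2r\text{ and }\|v\|\le\eta\text{ for some }v\in Mz\}.$$

Since $z=J_\lambda(z+\lambda v)$ for $v\in Mz$, we have $\|J_\lambda z-z\|\le\lambda\eta$ on $\Sigma_\eta$.

Let $a,b\in\Sigma_\eta$, $c\in[a,b]$ and $\lambda=\omega/\eta$. Lemma 2.2 gives $\|J_\lambda c-c\|\le\sigma$. Moreover $(c-J_\lambda c)/\lambda\in MJ_\lambda c$ and $\|J_\lambda c-p\|\le2r$. Thus $c$ is within $\sigma$ of $\Sigma_{\eta/\omega}$. By induction, a convex combination of $i+1$ points of $\Sigma_\eta$ is within $i\sigma$ of $\Sigma_{\eta\omega^{-i}}$. Carathéodory's theorem now yields

$$\|J_\lambda c-c\|\le2d\sigma+\lambda\eta\omega^{-d}\qquad(c\in\operatorname{conv}\Sigma_\eta,\ \lambda>0).$$

Put $\eta_j=\sigma\omega^d/\lambda_j$, an increasing sequence. For $c\in\operatorname{conv}\Sigma_{\eta_j}$ we get $\|J_{\lambda_j}c-c\|\le(2d+1)\sigma$, and therefore

$$\|J_{\lambda_j}y'-c\|\le\|y-c\|+2D\sigma=\|y-c\|+\tau/2.$$

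If $\|y\|\le r$, then $y'$ and $J_{\lambda_j}y'$ lie within $2r$ of $p$. Hence $J_{\lambda_j}y'\in\Sigma_{4r/\lambda_j}=\Sigma_{\eta_{j+1}}$.

Take for $K_j$ the product of the two sets $\operatorname{conv}\Sigma_{\eta_j}$. Summing over the factors gives (3.1), and $\lambda_\Lambda=1$ gives (3.3). $\square$

Given points $v_0,\dots,v_k$ with barycentre $z$, write

$$H=\Big\{\xi\in\mathbb R^{k+1}:\sum\xi_i=0\Big\},\qquad\Phi(\xi)=z+\sum\xi_iv_i,$$

and give $H$ its usual Euclidean norm. For $k=1$ the points $\Phi(\xi)$ are the inertial extrapolations $v_1+t(v_1-v_0)$. The next lemma selects the extrapolation coefficients. No single rung of the ladder gives an accurate membership test, but averaging over $m$ rungs makes the errors telescope.

**Lemma 3.3.** *Consider a $\tau$-ladder, an index $\ell$ with $\ell+m<\Lambda$, a number $\theta\ge\tau$, and points $v_0,\dots,v_k\in K_\ell\cap5B$ with $1\le k\le d$. Let $W\subset H\cap[-8,8]^{k+1}$ be a given nonempty compact convex set. With $O(D^{18})$ evaluations one can compute $\zeta\in W$ with the following property. If $\operatorname{dist}(\Phi(\xi),K_\ell)\le\theta$ for some $\xi\in W$, then*

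$$\|R_{\ell+m}\Phi(\zeta/2)-\Phi(\zeta/2)\|\le3^{m+1}\theta.\tag{3.4}$$

**Proof.** For $0\le j\le m$ define increasing closed convex sets

$$C_j=\{\xi\in H:\operatorname{dist}(\Phi(\xi),K_{\ell+j})\le3^j\theta\}.$$

If $|\xi|\le16D$, then $\Phi(\xi)\in rB$. We say that such a $\xi$ *passes test $j$* if $\|R_{\ell+j}\Phi(\xi)-\Phi(\xi)\|\le3^{j+1}\theta$. By (3.2), points of $C_j$ pass test $j$, and for $j<m$ the points that pass test $j$ lie in $C_{j+1}$.

If $|\xi|\le1/D$, then $\Phi(\xi)\in\operatorname{conv}\{v_i\}\subset K_\ell$, so $\xi\in C_0$. Hence the truncated gauges

$$g_j(\xi)=\min\{u\ge1:\xi/u\in C_j\}$$

are convex and $D$-Lipschitz. For $|\xi|\le16D$ they satisfy $1\le g_m\le\dots\le g_0\le16D^2$.

For such $\xi$ and $j<m$, put $\tilde g_j(\xi)=1$ if $\xi$ passes test $j$. Otherwise bisect $[1,16D^2]$ to find $u'<u\le u'+1/m$ such that $\xi/u$ passes and $\xi/u'$ fails, and put $\tilde g_j(\xi)=u$. In both cases

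$$g_{j+1}(\xi)\le\tilde g_j(\xi)\le g_j(\xi)+1/m.$$

Let $g=\frac1m\sum_{j<m}g_j$ and $\tilde g=\frac1m\sum_{j<m}\tilde g_j$. Then

$$g-\frac{g_0-g_m}m\le\tilde g\le g+\frac1m,$$

so $|\tilde g-g|\le16D^2/m$.

The function $x\mapsto g(8Dx)/(8D^2)$ is thus convex, 1-Lipschitz, and known to within $2/m$ on the ball of radius $2$. For $\beta=1/(8D^2)$ we have $2/m\le\beta^3/(10^5D)$. Lemma 2.3, applied on $W/(8D)$, gives $\zeta\in W$ with $g(\zeta)\le\min_Wg+1$. It uses $O(D^{10})$ values of $\tilde g$, each costing $O(m\log D)=O(D^8)$ evaluations.

If $W$ meets $C_0$, then $\min_Wg=1$, and so $g_m(\zeta)\le g(\zeta)\le2$. Thus $\zeta/2\in C_m$, and $\zeta/2$ passes test $m$. This is (3.4). $\square$

The inner loop maintains a simplex of variable dimension. Enlarging a simplex by exchanges that increase its volume by a fixed factor is an idea of Lenstra [14].

**Procedure 3.4.** The inputs are an accuracy $0<\alpha\le\frac12$, a convex function $F:Z\to\mathbb R$, and a $\gamma$-probing set $E$ of $Z$. Put

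$$G=2D^23^{m+4}/\gamma,\qquad s_k=\alpha^2G^{-k-1},\qquad\tau=s_{d+1},$$
$$N_0=\lceil16D\ln(4/\alpha)\rceil,\qquad N=DN_0+\lceil d\log_2(10D/s_d)\rceil,\qquad\Lambda=1+N(m+1).$$

Use a $\tau$-ladder of length $\Lambda$, and start with the single vertex $v_0=R_0(0)$.

At step $n=1,\dots,N$, let $\Delta=\operatorname{conv}\{v_0,\dots,v_k\}$ be the current simplex, $z$ its barycentre and $V$ its affine hull. For $k\ge1$, let $h_i$ be the Euclidean distance from $v_i$ to the affine hull of the other vertices. Put

$$\ell=1+(n-1)(m+1),\qquad f=\max_iF(v_i),\qquad\theta=\frac{s_k}{2D\,3^{m+1}},\qquad b=\frac\theta{9D}.$$

Perform the first of the following moves that is possible.

1. *Delete.* If $k\ge1$ and some $h_i\le s_k/2$, delete that vertex $v_i$.
2. *Add.* If, for some $e\in E$, the point $R_\ell(z+be)$ has Euclidean distance at least $2s_{k+1}$ from $V$, add that point as a vertex.
3. *Extrapolate.* If $k\ge1$, apply Lemma 3.3 to each nonempty set
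$$W_i^\pm=\{\xi\in H\cap[-8,8]^{k+1}:\ \xi_i=\pm8,\ F(\Phi(\xi))\le f+\theta\}.$$
If one of the resulting points $\zeta\in W_i^\pm$ satisfies (3.4), replace that $v_i$ by $R_{\ell+m}\Phi(\zeta/2)$.
4. *Shrink.* Choose a minimizer $y^*$ of $F$ on $\Delta$, and replace every $v_i$ by $(v_i+y^*)/2$.

After step $N$, return any vertex.

**Lemma 3.5.** *Suppose that $F$ is convex and 1-Lipschitz, $F(0)=0$, and $F\ge\|\cdot\|-2$. Let $p\in K_0\cap B$. Then Procedure 3.4 returns $v\in K_\Lambda$ with $F(v)\le F(p)+\alpha$. It uses $O\big(D^2(\#E+D^{19})\log(G/\alpha)\big)$ evaluations, all in $rB$.*

**Proof.** The definitions give $N\le40D^2\log_2(G/\alpha)$, and each step uses $O(\#E+D^{19})$ evaluations. This proves the count. For $x=G/\alpha$ we have $160D^2\le m\le\log_2x$ and $(\log_2x)^2\le x$. Hence

$$Ns_0\le\alpha/4.\tag{3.5}$$

*Step 1: invariants.* By induction, each step begins with vertices in $K_\ell$ and ends with vertices in $K_{\ell+m+1}$. Let $\varphi=\max\{f-F(p),0\}$. Initially $\varphi\le\|R_0(0)-p\|\le1+\tau$.

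Moves 1 and 4 do not increase $f$. By (3.1), a vertex added in move 2 lies within $b+\tau\le s_0$ of $z$. A vertex created in move 3 has value at most $f+\theta/2+s_k/(2D)\le f+s_0$. Thus no step increases $\varphi$ by more than $s_0$. By (3.5), $\varphi\le2$ throughout, so $f\le3$ and all vertices lie in $5B$. In particular Lemma 3.3 is applicable, and all evaluations take place in $rB$.

*Step 2: there are at least $N_0$ shrinks.* Let

$$\Psi=\frac{k!\operatorname{vol}_k(\Delta)}{s_1\cdots s_k},$$

with $\Psi=1$ for $k=0$. The numerator equals $h_i$ times the corresponding quantity for the face opposite $v_i$. So moves 1 and 2 at least double $\Psi$.

In move 3, the $i$-th barycentric coordinate of $\Phi(\zeta/2)$ is $\frac1{k+1}\pm4$. This point therefore has distance at least $\frac72h_i$ from the affine hull of the opposite face. The new vertex is within Euclidean distance $s_k/2$ of it, and $s_k/2<h_i$ because move 1 was impossible. So move 3 also at least doubles $\Psi$. In particular the vertices remain affinely independent.

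A shrink divides $\Psi$ by at most $2^d$. Edges have Euclidean length at most $10D$, so always $\Psi\le(10D/s_d)^d$. With fewer than $N_0$ shrinks, the final value would exceed $2^{N-DN_0}\ge(10D/s_d)^d$, which is impossible.

*Step 3: each shrink makes progress.* We claim that after a shrink the new value $\varphi^+$ satisfies

$$\varphi^+\le\Big(1-\frac1{16D}\Big)\varphi+s_0.\tag{3.6}$$

We may assume that $f\ge F(p)$. Let $\Phi(\xi)$ be a point of $V$ nearest to $p$ in the norm $\|\cdot\|$, and put $w=p-\Phi(\xi)$. Let $t$ be the largest number in $(0,1]$ with $t\max_i|\xi_i|\le8$. Then

$$p':=z+t(p-z)=\Phi(t\xi)+tw\in K_\ell,\qquad\Phi\big(\pm t\xi/(8D)\big)\in\Delta.$$

Combining $p'$ and $\Phi(-t\xi/(8D))$ with weights in the ratio $1:8D$ gives $z+tw/(8D+1)\in K_\ell$.

Suppose that $t\|w\|>\theta$. Then $c=z+bw/\|w\|$ belongs to $K_\ell$, and $\operatorname{dist}(c,V)=b$ by the choice of $w$. Choose $e\in E$ within $1-\gamma$ of $w/\|w\|$. By (3.1),

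$$\|R_\ell(z+be)-c\|\le(1-\gamma)b+\tau.$$

Since $\gamma b=3s_{k+1}$ and $\tau\le s_{k+1}$, the point $R_\ell(z+be)$ has distance at least $2s_{k+1}$ from $V$ in both norms. Move 2 would then have been possible. Hence $t\|w\|\le\theta$.

It follows that $\operatorname{dist}(\Phi(t\xi),K_\ell)\le\theta$ and $F(\Phi(t\xi))\le F(p')+\theta\le f+\theta$. If $t<1$, then $k\ge1$ and $t\xi$ belongs to some $W_i^\pm$, so Lemma 3.3 would have made move 3 possible. Hence $t=1$, and $F(\Phi(\xi))\le F(p)+\theta$. By convexity,

$$F(y^*)\le F\big(\Phi(\xi/(8D))\big)\le\Big(1-\frac1{8D}\Big)f+\frac{F(p)+\theta}{8D}.$$

The new vertices have values at most $(f+F(y^*))/2$, which proves (3.6).

Combining the three steps, the final value of $\varphi$ is at most $2e^{-N_0/(16D)}+Ns_0\le\alpha$. $\square$

Let $E_i$ be a $\gamma_0$-probing set of $X_i$ for $i=1,2$. Then

$$E=\{(e/2,0):e\in E_1\}\cup\{(0,e/2):e\in E_2\}$$

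is $\gamma$-probing in $Z$ with $\gamma=\gamma_0/2$. Indeed, a unit vector $(w_1,w_2)$ has some $\|w_i\|\ge\frac12$. If $e\in E_i$ is within $1-\gamma_0$ of $w_i/\|w_i\|$, then $\|w_i-e/2\|\le\|w_i\|-\gamma_0/2$.

**Algorithm 3.6.** Choose $x_0\in X_1$. At stage $n\ge1$, put $\mu=\mu_n=G^{2^n}$ and

$$\widetilde M_1x=\mu^{-1}M_1(x_0+\mu x),\qquad\widetilde M_2y=\mu^{-1}M_2(Ax_0+\mu y),$$
$$F(x,y)=\max\big\{\mu^{-1}\|Ax-y\|+\mu^{-3}\|x\|,\ \|x\|+\|y\|-2\big\}.$$

Run Procedure 3.4 with $\alpha=\mu^{-5}$, using the mappings $R_j$ of Lemma 3.2 for $\widetilde M_1,\widetilde M_2$. If it returns $(x,y)$, put $x_n=x_0+\mu x$. If the stage would evaluate outside $rB$ or exceed the count in Lemma 3.5, abandon it and put $x_n=x_{n-1}$.

Note that $J_\lambda^{\widetilde M_1}x=\mu^{-1}\big(J_\lambda^{M_1}(x_0+\mu x)-x_0\big)$, and similarly for $\widetilde M_2$. So each value of $R_j$ costs one resolvent evaluation for each $M_i$.

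**Theorem 3.7.** *Let $X_1,X_2$ be finite dimensional strictly convex spaces of total dimension $d$, with $\gamma_0$-probing sets $E_1,E_2$. Let $A:X_1\to X_2$ be linear, let $M_1,M_2$ be $m$-accretive, and assume $\Gamma\ne\emptyset$. Let $x^*$ be the point of $\Gamma$ nearest to $x_0$, and put $\Omega=(1+\|A\|)(1+\|x^*-x_0\|)$. Then Algorithm 3.6 has the following properties.*

(i) *$x_n\to x^*$.*

(ii) *For every $0<\varepsilon\le\frac12$ there is an $n$ such that $\operatorname{res}(x_j)\le\varepsilon$ for all $j\ge n$, and $x_1,\dots,x_n$ are computed with at most*

$$Cd^2\big(\#E_1+\#E_2+d^{19}\big)\Big(d^7+\log\frac\Omega{\gamma_0\varepsilon}\Big)$$

*evaluations of resolvents of $M_1$ and $M_2$. The constant $C$ is absolute.*

**Proof.** In a strictly convex space, the fixed point set of a nonexpansive mapping is closed and convex. So $\Gamma$ is closed and convex, and $x^*$ is unique.

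Consider a stage with $\mu=\mu_n\ge\Omega$. Then $F$ is 1-Lipschitz. The point $p=\mu^{-1}(x^*-x_0,A(x^*-x_0))$ lies in $B$, and its components are zeros of $\widetilde M_1$ and $\widetilde M_2$. Lemmas 3.2 and 3.5 apply, so the stage is not abandoned.

Let $(x,y)$ be its output and $y_n=Ax_0+\mu y$. Multiplying $F(x,y)\le F(p)+\mu^{-5}$ by $\mu^2$ gives

$$\|Ax_n-y_n\|+\mu^{-2}\|x_n-x_0\|\le\mu^{-2}\|x^*-x_0\|+\mu^{-3}.$$

In particular $\|Ax_n-y_n\|\le1/\mu$. By (3.3),

$$\|x_n-J_1^{M_1}x_n\|+\|y_n-J_1^{M_2}y_n\|\le\mu\tau\le1/\mu.$$

Since $I-J_1^{M_2}$ is 2-Lipschitz, we obtain

$$\operatorname{res}(x_n)\le3/\mu_n,\qquad\|x_n-x_0\|\le\|x^*-x_0\|+1/\mu_n.\tag{3.7}$$

Thus $\{x_n\}$ is bounded, and each cluster point lies in $\Gamma$ and is no farther from $x_0$ than $x^*$. This proves (i).

For (ii), take the first $n\ge1$ with $\mu_n\ge3\Omega/\varepsilon$. Then $\mu_n\le\max\{G,3\Omega/\varepsilon\}^2$, and (3.7) gives the residual bound. By Lemma 3.5, stage $j$ costs $O(D^2(\#E+D^{19})\log\mu_j)$ evaluations. Finally, $\sum_{j\le n}\log\mu_j\le2\log\mu_n$ and $\log G=O(d^7+\log(1/\gamma_0))$. $\square$

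When $S_1=S_2=0$, as in [21, Corollary 3.4], Theorem 3.7 uses only the resolvents of $T_1$ and $T_2$. For nonzero $S_i$ we now replace the resolvents of the sums by forward-backward steps. Inverse strongly accretive operators are Lipschitz and accretive, so they are covered.

**Theorem 3.8.** *Let $X_1,X_2$ be spaces of class $\kappa$ and of finite total dimension $d$. Let $T_i$ be $m$-accretive, and let $S_i:X_i\to X_i$ be accretive and $L$-Lipschitz, with $L\ge1$. Assume $\Gamma\ne\emptyset$. Then Algorithm 3.6 can be carried out by evaluating only $S_1,S_2$ and resolvents of $T_1,T_2$. The conclusions of Theorem 3.7 hold, with the number of these evaluations in (ii) bounded by*

$$(d\kappa)^C\log^3(L\Omega/\varepsilon)$$

*for an absolute constant $C$.*

**Proof.** Use the probing sets of Lemma 2.1(ii), so that $\#E\le4d$ and $\log G\le(d\kappa)^{O(1)}$. The rescaling in Algorithm 3.6 preserves $L$. We work in one factor and write $M=T+S$ for the rescaled operator. It is accretive because the space is smooth.

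Given $\lambda\ge1$ and $y$, define

$$h=\frac{(8\kappa L\lambda)^{-\kappa}}{2L},\qquad Ux=J_h^T\Big(x-hSx+\frac h\lambda(y-x)\Big).$$

For $x\ne x'$, put $u=(1-h/\lambda)(x-x')$ and $v=h(Sx-Sx')$. Then $\|v\|\le2hL\|u\|$, and $\|u+v\|\ge\|u\|$ by the accretivity of $S$. Hence

$$\|Ux-Ux'\|\le\|u-v\|\le\big(1+2\rho_X(2hL)\big)\|u\|\le\Big(1-\frac h{2\lambda}\Big)\|x-x'\|.$$

The fixed point $w$ of $U$ satisfies $y\in w+\lambda Mw$. So $M$ is $m$-accretive and $w=J^M_\lambda y$.

In a stage with $\mu_n\ge\Omega$, the operator $M$ has a zero in $B$ and $\|y\|\le r$, so $w\in2rB$. Use Lemma 2.4 to find $x$ with $\|x-Ux\|\le\sigma h/(3\lambda)$. (An earlier stage is abandoned if this search fails.) For $z=Ux$, the definition of $J_h^T$ shows that $z=J^M_\lambda y'$, where

$$y'=y+(z-x)+\frac\lambda h(x-z)+\lambda(Sz-Sx).$$

Thus $\|y'-y\|\le3(\lambda/h)\|x-z\|\le\sigma$, which is the error allowed in Lemma 3.2. The proof of Theorem 3.7 therefore applies.

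At stage $n$, each of $\Lambda$, $\log(1/\sigma)$ and $\log(1/\omega)$ is at most $(d\kappa)^{O(1)}\log\mu_n$. Hence $\log\lambda_j\le(d\kappa)^{O(1)}\log^2\mu_n$. By Lemma 2.4, one value of $R_j$ costs at most $(d\kappa)^{O(1)}(\log^2\mu_n+\log L)$ evaluations. The stage needs at most $d^{O(1)}\log\mu_n$ such values. Summing over the stages as before gives the bound. $\square$

We turn to lower bounds. Consider deterministic methods that know the spaces and $A$, evaluate resolvents of $M_1,M_2$ at most $n$ times at adaptively chosen points and parameters, and then return a point $x$. Let $\mathcal N(\varepsilon)$ be the least $n$ for which such a method guarantees $\operatorname{res}(x)\le\varepsilon$ on every problem with $\|A\|\le1$ and $\Gamma\cap B\ne\emptyset$.

**Theorem 3.9.** *Let $X_1,X_2$ be nonzero and finite dimensional.*

(i) *If one of them is not strictly convex, there is $c>0$ such that $\mathcal N(\varepsilon)\ge c/\varepsilon-2$ for all $\varepsilon>0$.*

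(ii) *If $k=\dim X_1$ and $0<\varepsilon<1/(2k)$, then $\mathcal N(\varepsilon)\ge\operatorname{ill}(X_1)/(2k)-1$.*

**Proof.** (i) In a space $X\in\{X_1,X_2\}$ that is not strictly convex, choose $u$ and $v\ne0$ with $\|u+tv\|=1$ for $|t|\le1$. A norming functional $\phi$ of $u$ satisfies $\phi(v)=0$. For a 1-Lipschitz function $g:\mathbb R\to\mathbb R$, the mapping

$$U_gx=\phi(x)u+g(\phi(x))v$$

is nonexpansive. The resolvent of $I-U_g$ is $x\mapsto(x+\lambda U_gx)/(1+\lambda)$, so an evaluation depends on only one value of $g$.

If $X=X_2$, take $M_1=0$, $M_2=I-U_g$ and $Ax=\psi(x)u$, where $\psi$ is a functional of norm one. Then $\operatorname{res}(x)=\frac12\|v\|\,|g(\psi(x))|$.

If $X=X_1$, take $M_1=I-U_g$, $M_2=I$ and $Ax=\psi(x)e$, where $\|e\|=\|\psi\|=1$, $\psi(u)=0$ and $\psi(v)>0$. Then

$$\operatorname{res}(x)=\tfrac12\|x-U_gx\|+\tfrac12|\psi(x)|\ge\tfrac12\psi(v)\,|g(\phi(x))|.$$

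In both cases a zero of $g$ in $[0,1]$ gives a solution in $B$.

Run a method with $n$ evaluations on the constant function $g\equiv\eta:=1/(2n+4)$. The evaluations and the output involve at most $n+1$ arguments of $g$. Some $t^*\in[0,1]$ has distance at least $\eta$ from all of them. The method runs identically on $g(t)=\min\{\eta,|t-t^*|\}$, which gives an admissible problem. Its residual there is at least a fixed positive multiple of $\eta$, and (i) follows.

(ii) Let $\psi$ be one of the $2k$ signed coordinate functionals of an Auerbach basis of $X_1$. The corresponding caps $\{u:\|u\|=1,\ \psi(u)\ge1/k\}$ cover the sphere. Fix a unit vector $e\in X_2$, and take $Ax=\psi(x)e$ and $M_2y=y-e/k$.

Run a method that guarantees residual $\varepsilon$ with $n$ evaluations, taking $M_1=I$. Its evaluation points in $X_1$, together with its output $x$, form a set of at most $n+1$ vectors. Suppose that none of them illuminates some $u$ in the cap of $\psi$. The mapping

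$$Uh=\max\{1-\|u-h\|,0\}\,u$$

is nonexpansive and fixes the segment $[0,u]$. So $M_1=I-U$ gives an admissible problem, with solution $u/(k\psi(u))$.

The mapping $U$ vanishes on the rays through the $n+1$ vectors, so the resolvents of $I-U$ and of $I$ agree at these vectors. The method therefore returns the same $x$, and

$$\operatorname{res}(x)=\tfrac12\|x\|+\tfrac12|\psi(x)-1/k|\ge1/(2k)>\varepsilon.$$

This contradiction shows that each cap is illuminated by $n+1$ vectors. Hence $\operatorname{ill}(X_1)\le2k(n+1)$. $\square$

Combining Theorem 3.9 with Lemma 2.1(i) and Theorem 3.7, applied with $x_0=0$ and $\Omega\le4$, gives the following.

**Corollary 3.10.** *For nonzero finite dimensional spaces $X_1,X_2$, the following are equivalent:*

(a) *both spaces are strictly convex;*

(b) *$\mathcal N(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$;*

(c) *$\mathcal N(\varepsilon)=o(1/\varepsilon)$ as $\varepsilon\to0$.*

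*If $X_1=X_2=X$ is strictly convex and of dimension $k$, then for all sufficiently small $\varepsilon$,*

$$\frac{\operatorname{ill}(X)}{2k}-1\le\mathcal N(\varepsilon)\le Ck^{21}\operatorname{ill}(X)\log\frac1\varepsilon.$$

*If $X_1,X_2$ are strictly convex and smooth, then $\mathcal N(\varepsilon)\le Cd^{21}\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$. In both bounds $C$ is absolute.*

## 4. Application and examples

### 4.1. Split fixed point problems in infinite dimensional spaces

Let $Q$ and $P$ be nonexpansive mappings on $X_1$ and $X_2$, and let $\Gamma=\{x:Qx=x,\ PAx=Ax\}$. This includes (1.1) whenever the forward-backward mappings $Q_\lambda,P_\lambda$ are nonexpansive.

**Theorem 4.1.** *Let $X_1,X_2$ be Banach spaces of class $\kappa$, of any dimension. Let $\pi_i$ be given linear projections of norm one onto subspaces $H_i\subset X_i$ of finite total dimension $d$. Assume that $AH_1\subset H_2$ and $\Gamma\cap H_1\ne\emptyset$. For $x_0\in H_1$, one can generate a sequence that converges strongly to the point $x^*$ of $\Gamma\cap H_1$ nearest to $x_0$. For $0<\varepsilon\le\frac12$, it reaches*

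$$\|x_n-Qx_n\|+\|Ax_n-PAx_n\|\le\varepsilon$$

*within $(d\kappa)^C\log^3(\Omega/\varepsilon)$ evaluations of $Q$ and $P$, where $\Omega$ is as in Theorem 3.7 and $C$ is absolute.*

**Proof.** Apply Theorem 3.8 on $H_1,H_2$ with $T_i=0$, $S_1=\frac12(I-\pi_1Q)$ and $S_2=\frac12(I-\pi_2P)$. The $S_i$ are accretive and 1-Lipschitz.

Let $q\in\Gamma\cap H_1$ and $x\in H_1$, and suppose that $e=\|x-Qx\|>0$. Then $s=\|x-q\|\ge e/2$, and

$$s-\|S_1x\|\le\Big\|\pi_1\Big(\frac{x+Qx}2-q\Big)\Big\|\le s-s\,\delta_{X_1}(e/s).$$

So $\frac e2\delta_{X_1}(e/s)\le\|S_1x\|$. The same argument applies to $P$ at $Ax$. Hence the reduced problem has solution set exactly $\Gamma\cap H_1$, which gives the convergence.

Now take $q=x^*$ and $x=x_n$ with $\mu_n\ge\Omega$. By (3.7), $s\le2\Omega$ in both spaces. Since $S_1J_1^{S_1}x=x-J_1^{S_1}x$, we have $\|S_1x\|\le2\operatorname{res}(x)$, and likewise $\|S_2Ax\|\le2\operatorname{res}(x)$. Each of the two displacements $e$ therefore satisfies

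$$e^{\kappa+1}\le4(4\kappa\Omega)^\kappa\operatorname{res}(x_n).$$

It suffices to use Theorem 3.8 with accuracy $(\varepsilon/(8\kappa\Omega))^{\kappa+1}$. $\square$

For example, the theorem applies when $X_1=\ell_p$ with $1<p<\infty$, the space $X_2$ is a finite dimensional $\ell_q$ space with $1<q<\infty$, and some solution is supported in a given finite set of coordinates.

### 4.2. Examples

**Example 4.2 (divergence of (1.2)).** Let $X_1=\mathbb R$, $X_2=\ell_4^2$ and $Ax=x(1,3)$. The projection $\Pi y=\frac{y_1+8y_2}{17}(1,2)$ has norm one, because $j_2(1,2)$ is a positive multiple of $(1,8)$. Take $T_2=I-\Pi$, $T_1=S_1=S_2=0$, $\lambda_n=\lambda>0$ and $\theta_n=0$. Then $\Gamma=\{0\}$, and

$$(P_\lambda-I)Ax=-\frac\lambda{1+\lambda}(I-\Pi)Ax=\frac{\lambda x}{17(1+\lambda)}(8,-1).$$

The functional $j_2(8,-1)$ is a positive multiple of $(512,-1)$, which is positive at $(1,3)$. So (1.2) becomes $x_{n+1}=(1+c\beta)x_n$ with $c>0$. It diverges for every $\beta>0$ and every $x_1\ne0$. Theorems 3.7 and 3.8 both apply to this problem.

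**Example 4.3 (strict convexity alone does not give a bound polynomial in the dimension).** This construction is in the spirit of Naszódi's spiky ball [18]. A standard random choice gives a symmetric set $\mathcal S$ of at least $e^{ck}$ Euclidean unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/72$, where $c>0$ is absolute. On its span let $\|x\|=\|x\|_{\mathcal S}+|x|$, where $\|\cdot\|_{\mathcal S}$ has unit ball $\operatorname{conv}\mathcal S$. This norm is strictly convex.

Let $|h|=1$, $s\in\mathcal S$ and $t=\langle h,s\rangle$. The functional $s-h/3$ attains its maximum over $\mathcal S$ at $s$. Hence $\frac{s-h/3}{1-t/3}+s$ is a subgradient of the norm at $s$. If $h$ illuminates $s/\|s\|$, this subgradient is positive at $h$, which forces $t>1/6$.

If that happens for $n$ points of $\mathcal S$, estimating the squared length of their sum gives $n^2/36\le n+n^2/72$, so $n\le72$. The illumination number is thus at least $e^{ck}/72$, and Theorem 3.9(ii) gives an exponential lower bound.

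**Example 4.4 (no uniform rate in $\ell_p$).** Let $X_1=\ell_p$ with $1<p<\infty$ and $p\ne2$, and let $X_2=\mathbb R$. Put $a=2^{1/(p-1)}$ and

$$c_p=\frac{|a-2|}3\Big(\frac{a^p+2}3\Big)^{-1/p}>0.$$

Identify the first $k$ coordinates isometrically with $L^p$ of the uniform probability on $k$ points. Let $\psi$ be the mean over these points, multiplied by the sign of $a-2$. Repeat the proof of Theorem 3.9(ii) with this $\psi$ and with $c_p/2$ in place of $1/k$. A method with $n$ evaluations produces at most $n+1$ vectors $h_i$.

Take an extreme point $g$ of the polytope of functionals in $[-1,2]^k$ that annihilate the constants and all the $h_i$. All but at most $n+2$ of its coordinates equal $-1$ or $2$. Since $g$ has mean zero, the proportion equal to $2$ tends to $1/3$ as $k\to\infty$.

Let $u$ be the unit vector positively proportional to $\operatorname{sgn}(g)|g|^{1/(p-1)}$. Its norming functional is a multiple of $g$, so no $h_i$ illuminates it. On the other hand $\psi(u)\to c_p$. For large $k$ the method therefore has residual at least $c_p/4$ on an admissible problem. Since $n$ was arbitrary, $\mathcal N(\varepsilon)=\infty$ for $\varepsilon<c_p/4$.
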